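# JACOBI-TYPE SECANT METHODS WITH LOCAL SUPERLINEAR CONVERGENCE FOR EVERY NONSINGULAR JACOBIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A method for solving $n$ equations $F(x)=0$ is called uncoupled if the $i$th unknown is updated only from its own past values and those of the $i$th residual. The Dennis-Walker theory for diagonal quasi-Newton methods requires a convergent stationary diagonal iteration and yields nearly its linear rate. This paper shows that uncoupled methods are subject to neither limitation. We give one which, if a safeguard parameter is large enough, converges locally at any root where $F'$ is nonsingular and Lipschitz continuous, and does so quadratically in cycles of $2n$ evaluations. No deterministic uncoupled method solves all linear systems in fewer evaluations, or guarantees more than twice the logarithmic order of convergence. With parameters independent of $n$, the method attains nearly the rate of any contractive stationary iteration whose matrix is a given diagonal plus an unknown term of bounded rank. For symmetric positive definite Jacobians with a known diagonal upper bound, a variant attains the square root of the Chebyshev convergence factor, using no inner products and no lower spectral bound. Finally, a single rule, independent of $F$ and $n$, converges globally and R-superlinearly when $F'$ is Hölder continuous and $F'$ and its inverse are bounded.

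## 1. Introduction.

Dennis and Walker [4] studied iterations

$$x_{k+1}=x_k-B_k^{-1}F(x_k) \tag{1.1}$$

in which the matrices $B_k$ have a structure that $F'$ need not have. They showed that if $\{B_k\}$ is of bounded deterioration about a matrix $B_*$ whose stationary iteration is contractive, then (1.1) converges locally at nearly the stationary rate. This theory was developed further in [5] and by Martínez [12]. The leading example in [4] is the Jacobi-secant method of Wegge [20], in which $B_k$ is diagonal and each unknown is corrected from its own equation. Dennis and Walker did not expect that method to succeed unless the Jacobi iteration does.

We ask what is lost by letting each unknown see only its own equation. Our answer is that neither local convergence nor superlinear convergence is lost.

Let $F=(f_1,\dots,f_n)^T$, let $F(x_*)=0$, and write $A=F'(x_*)$. Components of vectors carry superscripts, $u_i$ is the $i$th unit vector, and $|\cdot|$ is the $\ell_\infty$ norm or its operator norm. We assume that, for some $\gamma\ge0$, $\delta>0$ and $p\in(0,1]$,

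$$|F(x)-A(x-x_*)|\le\gamma|x-x_*|^{1+p}\quad\text{whenever }|x-x_*|\le\delta. \tag{1.2}$$

This follows from the Hölder condition on $F'$ used in [4]. We call a method **uncoupled** if the points $w_0,w_1,\dots$ at which it evaluates $F$ satisfy

$$w_{j+1}^i=\phi_{i,j}\big(w_0^i,f_i(w_0),\dots,w_j^i,f_i(w_j)\big),\qquad i=1,\dots,n, \tag{1.3}$$

for functions $\phi_{i,j}$ fixed in advance. Such a method has no access to a norm, an inner product, or a common line search. The method of [4] also evaluates each $f_i$ at an extra point of its own, which (1.3) does not allow. We say that convergence is R-superlinear if $|w_j-x_*|^{1/j}\to0$.

Often there is no convergent stationary diagonal iteration to imitate. If $A$ or $A^{-1}$ has zero diagonal, then for every nonsingular diagonal $B$, either $B^{-1}A$ or its inverse has trace zero. Hence $I-B^{-1}A$ has spectral radius at least one. Related obstructions are known in economics. Saari and Simon [15] showed that locally effective price mechanisms without memory need essentially the whole Jacobian. Hart and Mas-Colell [9] and Toonsi and Shamma [19] proved impossibility theorems for classes of uncoupled dynamics in games. Our rules use memory and are not smooth, so they lie outside those classes.

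The closest earlier work concerns extrapolation. The transformation of Shanks [17], applied to each component of a stationary iteration, solves a linear system from $2n$ evaluations. The same fact underlies finite-time consensus methods [22]. Brezinski [3] and Gekeler [7] proposed cycles of extrapolation for nonlinear systems. Smith, Ford and Sidi [18] survey the componentwise and vector forms and point out a gap in the proofs of quadratic convergence. Later proofs, such as that of Jbilou and Sadok [10] for vector methods, assume that certain determinants along the iteration stay away from zero. We show by example that the unsafeguarded componentwise method is in fact not locally convergent.

Our remedy is to bound the extrapolation coefficients. Scieur, d'Aspremont and Bach [16] and Barré, Taylor and d'Aspremont [1] control the coefficients in vector extrapolation, where one set is computed from inner products of whole residuals. In our setting each component chooses its own coefficients, and they need not approximately annihilate anything in the other components. The argument which overcomes this, an interchange of two convolutions, is borrowed from the adaptive filtering of Juditsky and Nemirovski [11].

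Section 2 defines the method and proves local superlinear convergence assuming only (1.2) and the nonsingularity of $A$. Section 3 gives two linear rates which do not depend on $n$. Section 4 proves lower bounds for all methods of the form (1.3), and section 5 gives a globally convergent rule. All results are for exact arithmetic.

## 2. Convergence results.

We begin with a rule for scalar sequences. For an integer $m\ge1$ and $R\ge1$, let

$$\mathcal C(m,R)=\Big\{c\in\mathbb R^{m+1}:\ \sum_{j=0}^m c_j=1,\ \ \sum_{j=0}^m|c_j|\le R\Big\}.$$

We identify $c$ with the polynomial $c(\lambda)=\sum c_j\lambda^j$. Given real numbers $t_0,\dots,t_{2m}$, solve

$$\min_{c\in\mathcal C(m,R),\ \tau\in\mathbb R}\ \ \max_{0\le l\le m}\Big|\sum_{j=0}^m c_jt_{j+l}-\tau\Big|, \tag{2.1}$$

and let $E_{m,R}(t_0,\dots,t_{2m})$ be the smallest optimal $\tau$. Problem (2.1) is a linear program. It seeks a moving average of the data which is as nearly constant as possible.

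The optimal $c$ may be very badly determined by the data. The next lemma shows that this does not harm $\tau$.

**Lemma 2.1.** Let $\tau=E_{m,R}(t_0,\dots,t_{2m})$. For every real $t_*$ and every $q\in\mathcal C(m,R)$,

$$|\tau-t_*|\le 2R\max_{0\le l\le m}\Big|\sum_{j=0}^m q_j(t_{j+l}-t_*)\Big|.$$

**Proof:** Denote the maximum by $\eta$, and let $(c,\tau)$ be optimal. Since $(q,t_*)$ is feasible, the optimal value of (2.1) is at most $\eta$. Set

$$S=\sum_{l=0}^m\sum_{j=0}^m q_lc_jt_{j+l}.$$

Summing first over $j$ gives $|S-\tau|\le R\eta$. Summing first over $l$ gives $|S-t_*|\le R\eta$. ∎

**The extrapolated Jacobi cycle.** Let $B$ be a nonsingular diagonal matrix, for example $B=I$, and let $N\ge2m$. Given $x$, set

$$
\begin{aligned}
z_0&=x,\qquad z_{j+1}=z_j-B^{-1}F(z_j),\quad j=0,\dots,N-1,\\
x_+^i&=E_{m,R}(z^i_{N-2m},\dots,z^i_N),\quad i=1,\dots,n.
\end{aligned}\tag{2.2}
$$

A cycle uses $N$ evaluations, and repeating it gives an uncoupled method. We write $x_k$ for the result of $k$ cycles. The move from $z_{N-1}$ to $x_+$ has the form $-KF(z_{N-1})$ with $K$ diagonal whenever no component of $F(z_{N-1})$ vanishes.

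For $m=1$ and $N=2$, $x_+^i$ is the zero of the secant line through $(z_0^i,f_i(z_0))$ and $(z_1^i,f_i(z_1))$, provided that zero exists and the bound $R$ permits it. This is the step of Wegstein [21]. We stress that the inner iteration in (2.2) is allowed to be divergent.

**Theorem 2.2.** Let $F$ satisfy (1.2). Set $H=I-B^{-1}A$ and $\gamma_B=\gamma|B^{-1}|$, and let $L\ge|H|+1$. Suppose that $\epsilon=|x-x_*|$ satisfies

$$L^N\epsilon\le\delta,\qquad \gamma_B(L^N\epsilon)^p\le1. \tag{2.3}$$

Then the cycle (2.2) is defined, $|z_j-x_*|\le L^j\epsilon$ for $j\le N$, and for every $q\in\mathcal C(m,R)$,

$$|x_+-x_*|\le 2R\max_{N-2m\le l\le N-m}|q(H)H^l|\,\epsilon+2R^2N\gamma_BL^{2N}\epsilon^{1+p}. \tag{2.4}$$

**Proof:** Set $d_j=z_j-x_*$. If $j<N$ and $|d_j|\le L^j\epsilon$, then by (1.2) and (2.3),

$$|d_{j+1}-Hd_j|\le\gamma_B|d_j|^{1+p}\le|d_j|.$$

Hence $|d_{j+1}|\le L^{j+1}\epsilon$, and the first two assertions follow by induction. It follows also that, for $j\le N$,

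$$|d_j-H^jd_0|\le\sum_{s<j}L^{j-1-s}\gamma_B(L^s\epsilon)^{1+p}\le N\gamma_BL^{2N}\epsilon^{1+p}.$$

Thus, for $N-2m\le l\le N-m$,

$$\Big|\sum_{j=0}^mq_jd_{j+l}\Big|\le|q(H)H^l|\,\epsilon+RN\gamma_BL^{2N}\epsilon^{1+p}.$$

Now apply Lemma 2.1 to each component, with $t_*=x_*^i$. ∎

Theorem 5.1 of [4] bounds the linear factor of a Newton-iterative method by the norm of a power of $H$. In (2.4) the power is multiplied by a polynomial which we may choose in the analysis and which the method need not know.

If $A$ is nonsingular, then $1$ is not an eigenvalue of $H$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H$, and put

$$q_*(\lambda)=\prod_{a=1}^n\frac{\lambda-\lambda_a}{1-\lambda_a},\qquad R_*=\prod_{a=1}^n\frac{1+|\lambda_a|}{|1-\lambda_a|}. \tag{2.5}$$

Then $q_*\in\mathcal C(m,R)$ for all $m\ge n$ and $R\ge R_*$. By the Cayley-Hamilton theorem, $q_*(H)=0$.

**Theorem 2.3.** Let $F$ satisfy (1.2) with $A$ nonsingular, and let $B$ be any nonsingular diagonal matrix.

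(a) Let $m=n$, $N=2n$ and $R\ge R_*$. There is a constant $C$ such that, for every $x_0$ sufficiently near $x_*$, the sequence $\{x_k\}$ exists and converges to $x_*$ with

$$|x_{k+1}-x_*|\le C|x_k-x_*|^{1+p}.$$

If $F$ is affine, then $x_1=x_*$ for every $x_0$.

(b) Let the cycle from $x_k$ use $m=R=k+1$ and $N=2m$, so that neither $n$ nor $R_*$ need be known. For every $x_0$ sufficiently near $x_*$, the method is defined and converges R-superlinearly to $x_*$.

**Proof:** Part (a) is (2.4) with $q=q_*$. For affine $F$ we may take $\gamma=0$ and $\delta=\infty$.

For (b), set $\epsilon_k=|x_k-x_*|$ and $k_0=\max\{n,\lceil R_*\rceil\}$. By Theorem 2.2 with $q=q_*$, there is a constant $M\ge L^2$ with the following property. If $k\ge k_0$ and $M^{k+1}\epsilon_k^p\le1$, then (2.3) holds for the cycle from $x_k$, and

$$\epsilon_{k+1}\le M^{k+1}\epsilon_k^{1+p}.$$

Set $\theta_k=M^{k+1+1/p}\epsilon_k^p$. Then $\theta_{k+1}\le\theta_k^{1+p}$ whenever $k\ge k_0$ and $\theta_k\le1$.

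By Theorem 2.2 with $q=1$, each of the first $k_0$ cycles multiplies a sufficiently small error by at most a constant. So $\theta_{k_0}\le1/2$ if $\epsilon_0$ is small enough, and then

$$\theta_k\le2^{-(1+p)^{k-k_0}},\qquad k\ge k_0.$$

The points $w_j$ in the cycle from $x_k$ have $j<(k+1)(k+2)$. For $k\ge k_0$ their errors are at most $L^{2(k+1)}\epsilon_k\le\theta_k$. Hence $|w_j-x_*|^{1/j}\to0$. ∎

The bound on the coefficients cannot be omitted. With $R=\infty$, (2.1) gives the Shanks transformation whenever the linear equations

$$\sum_jc_j=1,\qquad \sum_jc_jt_{j+l}=\tau\quad(0\le l\le m) \tag{2.6}$$

are solvable. The double sum in Lemma 2.1 shows that all solutions of (2.6) have the same $\tau$.

**Example 2.4.** Let $n=m=2$, $N=4$, $B=I$, $R=\infty$, and

$$F(\alpha,\beta)=\big(\alpha/2,\ \beta-\alpha^2/4-\alpha^3/8\big)^T.$$

Then $x_*=0$ and $H=\mathrm{diag}(1/2,0)$. Start from $(\alpha,\beta)$ with $\alpha>0$. The first component of $z_j$ is $\alpha2^{-j}$, which is extrapolated to $0$. The second is $t_0=\beta$ and $t_j=\alpha^24^{-j}+\alpha^38^{-j}$ for $j\ge1$. Let $c$ be the quadratic polynomial with

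$$c(1)=1,\qquad c(1/4)=28/\alpha^2,\qquad c(1/8)=-48/\alpha^3.$$

Then (2.6) holds with $\tau=1$ for $l=1,2$. It holds for $l=0$ if $\beta=\alpha^2+\alpha^3+21/c_0$, where

$$c_0=\frac1{21}-\frac{112}{3\alpha^2}-\frac{768}{7\alpha^3}.$$

As $\alpha\to0$ these starting points tend to $x_*$, yet each is sent to $x_+=(0,1)^T$. We may alter $F$ smoothly near $(0,1)^T$ so that it has a second root there. The iteration then never returns to $x_*$.

## 3. Speed of convergence.

The constants in Theorem 2.3 may grow exponentially with $n$, and a cycle of $2n$ evaluations is too long for a large problem. We now give two results in which nothing depends on $n$.

The first has the form of Theorem 2.1 of [4], except that $B_*$ need not be diagonal. It may differ from $B$ by an unknown matrix of low rank. Broyden's method builds corrections of this kind explicitly (see Griewank [8]). The cycle (2.2) obtains their effect without forming them.

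**Theorem 3.1.** Let an integer $d\ge1$ and numbers $\Lambda\ge1$ and $0\le r_*<r<1$ be given. There exist $m$, $R$ and $N$, depending only on $d,\Lambda,r_*,r$, with the following property. Let $F$ satisfy (1.2), and suppose that $H=I-B^{-1}A$ satisfies $|H|\le\Lambda$ and $|(I-H)^{-1}|\le\Lambda$. Suppose also that some nonsingular $B_*$ satisfies

$$\operatorname{rank}(B_*-B)\le d,\qquad |I-B_*^{-1}A|\le r_*.$$

Then there is an $\epsilon_r>0$, depending only on $d,\Lambda,r_*,r,\gamma_B,\delta,p$, such that for $|x_0-x_*|\le\epsilon_r$ the cycles (2.2) are defined and

$$|x_{k+1}-x_*|\le r^N|x_k-x_*|,\qquad k=0,1,\dots.$$

**Proof:** Fix radii $1/r<\rho_1<\rho_2<\rho_3$ with $\rho_3r_*<1$. The constants $C_1,C_2,\dots$ below depend only on $d,\Lambda,r_*,r$.

Set $H_*=I-B_*^{-1}A$. Then $H-H_*$ has rank at most $d$ and norm at most $\Lambda+1$. By Auerbach's lemma, its range has a basis of unit vectors whose coordinate functionals have norm one. Hence $H-H_*=UV^T$, where $U$ and $V$ are $n\times d$, $|U|\le d$, and $|V^T|\le\Lambda+1$.

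For complex $\zeta$ with $|\zeta|\le\rho_3$, put

$$S(\zeta)=(I-\zeta H_*)^{-1},\qquad M(\zeta)=I-\zeta V^TS(\zeta)U,\qquad \Delta(\zeta)=\det M(\zeta).$$

Then $|S|\le(1-\rho_3r_*)^{-1}$, $\Delta(0)=1$, and $\det(I-\zeta H)=\det(I-\zeta H_*)\Delta(\zeta)$. The Sherman-Morrison-Woodbury formula gives

$$W(\zeta):=\Delta(\zeta)(I-\zeta H)^{-1}=\Delta S+\zeta SU(\operatorname{adj}M)V^TS.$$

So $\Delta$ and $W$ are analytic on $|\zeta|\le\rho_3$ and are bounded there by some $C_1\ge2$.

By Jensen's formula, the number $s$ of zeros of $\Delta$ in $|\zeta|\le\rho_2$, counted with multiplicity, is at most

$$m:=\lceil\log C_1/\log(\rho_3/\rho_2)\rceil.$$

Their reciprocals $\mu_1,\dots,\mu_s$ are eigenvalues of $H$ and are closed under conjugation. They satisfy $1/\rho_2\le|\mu_a|\le\Lambda$ and $|1-\mu_a|\ge1/\Lambda$. Therefore

$$q(\lambda)=\prod_{a=1}^s\frac{\lambda-\mu_a}{1-\mu_a}$$

belongs to $\mathcal C(m,R)$ for $R:=(\Lambda(1+\Lambda))^m$.

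Set $\pi(\zeta)=\prod_a(1-\mu_a\zeta)$ and $g=\Delta/\pi$. On $|\zeta|=\rho_3$ we have $|\pi|\ge(\rho_3/\rho_2-1)^s$. By the maximum principle, $|g|\le C_2$ on $|\zeta|\le\rho_3$. Also $g(0)=1$, and $g$ has no zeros in $|\zeta|\le\rho_2$. Harnack's inequality for the nonnegative harmonic function $\log(C_2/|g|)$ now gives $|g|\ge1/C_3$ on $|\zeta|\le\rho_1$.

Thus $\pi(\zeta)(I-\zeta H)^{-1}=W/g$ is analytic and bounded by $C_1C_3$ on $|\zeta|\le\rho_1$. Its Taylor coefficient of $\zeta^{l+s}$ is $\prod_a(H-\mu_aI)H^l$, so Cauchy's estimate yields

$$|q(H)H^l|\le C_4\rho_1^{-l},\qquad l\ge0.$$

Since $1/\rho_1<r$, we can choose $N\ge2m$ with $2RC_4\rho_1^{-(N-2m)}\le r^N/2$. Finally choose $\epsilon_r$ so that, for $\epsilon\le\epsilon_r$, condition (2.3) holds and the last term of (2.4) is at most $r^N\epsilon/2$. The result follows from Theorem 2.2. ∎

We turn to symmetric positive definite $A$. Let $B$ be a positive diagonal matrix such that

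$$\kappa^{-1}B\preceq A\preceq B \tag{3.1}$$

for some $\kappa>1$. The upper bound can be secured row by row, by taking $B^{ii}\ge\sum_j|A^{ij}|$. The number $\kappa$ is a global quantity. Chebyshev iteration attains the convergence factor

$$\sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$

if $\kappa$ is known, and the conjugate gradient method attains it by means of inner products. The next theorem shows that both can be dispensed with at the asymptotic price of twice as many evaluations.

**The symmetric cycle.** Set $G(x)=x-2B^{-1}F(x)$. Given $x$ and $m\ge1$, set

$$
\begin{aligned}
z_0&=x,\qquad z_1=G(z_0),\qquad z_{j+1}=2G(z_j)-z_{j-1},\quad 1\le j<2m,\\
x_+^i&=E_{2m,1}(z^i_{2m},\dots,z^i_1,z^i_0,z^i_1,\dots,z^i_{2m}).
\end{aligned}\tag{3.2}
$$

This cycle is uncoupled and uses $2m$ evaluations. Since $R=1$, it takes only convex combinations of the data.

We use the norm $\|x\|=(x^TBx)^{1/2}$ and write (1.2) in the form

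$$\|B^{-1}(F(x)-A(x-x_*))\|\le\gamma'\|x-x_*\|^{1+p}\quad\text{whenever }\|x-x_*\|\le\delta'. \tag{3.3}$$

**Theorem 3.2.** Let $A$ be symmetric, and let (3.1) and (3.3) hold. If $\epsilon=\|x-x_*\|$ satisfies $2\epsilon\le\delta'$ and $32m^2\gamma'\epsilon^p\le1$, then (3.2) is defined and

$$\|x_+-x_*\|\le4\sqrt{m+1}\,\big(\sigma^m+16m^2\gamma'\epsilon^p\big)\,\epsilon. \tag{3.4}$$

Suppose that the cycle from $x_k$ uses $m=k+1$. Then there is an $\bar\epsilon>0$, depending only on $\kappa,\gamma',\delta',p$, such that $\|x_0-x_*\|\le\bar\epsilon$ implies

$$\limsup_{j\to\infty}\|w_j-x_*\|^{1/j}\le\sigma^{1/2}.$$

**Proof:** Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. The matrix $J=I-2B^{-1}A$ is self-adjoint for $\|\cdot\|$, and its spectrum lies in $[-1,1-2/\kappa]$. Hence $\|T_j(J)\|\le1$ and $\|U_j(J)\|\le j+1$.

Set $d_j=z_j-x_*$ and $h_j=G(z_j)-x_*-Jd_j$. Solving the recurrence in (3.2) gives

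$$d_j-T_j(J)d_0=U_{j-1}(J)h_0+2\sum_{s=1}^{j-1}U_{j-1-s}(J)h_s,\qquad j\ge1.$$

The right side has norm at most $j^2\max_{s<j}\|h_s\|$. If $\|d_s\|\le2\epsilon$, then $\|h_s\|\le8\gamma'\epsilon^{1+p}$. So by induction, for $j\le2m$,

$$\|d_j-T_j(J)d_0\|\le32m^2\gamma'\epsilon^{1+p}\le\epsilon,\qquad \|d_j\|\le2\epsilon. \tag{3.5}$$

As comparison coefficients we use the weights of Dolph [6]. Let

$$Q(\lambda)=T_m\Big(\lambda+\frac{1+\lambda}{\kappa-1}\Big)\Big/\,T_m\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

Then $Q(1)=1$ and $\|Q(J)\|\le2\sigma^m$. The nonnegative combinations of the $T_j$ are closed under multiplication and differentiation, because

$$2T_jT_l=T_{j+l}+T_{|j-l|},\qquad T_j'=j\sum_{s=0}^{j-1}T_{|j-1-2s|}.$$

By Taylor's formula, the numerator of $Q$ is

$$\sum_{s=0}^m\frac{(1+\lambda)^s\,T_m^{(s)}(\lambda)}{(\kappa-1)^s\,s!},$$

which is such a combination. Hence $Q=\sum_{j=-m}^mq_jT_{|j|}$ with $q_j=q_{-j}\ge0$ and $\sum q_j=1$.

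For $|l|\le m$, set $a_l=\sum_{j=-m}^mq_jd_{|j+l|}$. Then $a_{-l}=a_l$. Since $\sum_jq_jT_{|j+l|}=QT_{|l|}$, (3.5) gives

$$\|a_l\|\le(2\sigma^m+32m^2\gamma'\epsilon^p)\,\epsilon.$$

Lemma 2.1 gives $|x_+^i-x_*^i|\le2\max_{0\le l\le m}|a_l^i|$. Because $B$ is diagonal, it follows that $\|x_+-x_*\|^2\le4\sum_{l=0}^m\|a_l\|^2$. This proves (3.4).

For the last assertion, set

$$P_k=\prod_{m=1}^k8\sqrt{m+1}\,\sigma^m=\sigma^{k^2/2+O(k\log k)}.$$

We can choose $\bar\epsilon$ so that, for all $k\ge0$,

$$2P_k\bar\epsilon\le\delta',\qquad 32(k+1)^2\gamma'(P_k\bar\epsilon)^p\le\sigma^{k+1}.$$

Then (3.4) and induction give $\|x_k-x_*\|\le P_k\bar\epsilon$. The points $w_j$ in the cycle from $x_k$ have $k(k+1)\le j<(k+1)(k+2)$. By (3.5) their errors are at most $2P_k\bar\epsilon$, and the assertion follows. ∎

## 4. Lower bounds for uncoupled methods.

In this section the functions $\phi_{i,j}$ in (1.3) are arbitrary. They may be discontinuous and may depend on $n$. In particular, the unknowns are free to send each other messages through their values.

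A method which sees all of $F$ can solve a linear system with $n+1$ evaluations. Theorem 2.3(a) uses $2n$. For all systems with $|A-I|\le1/2$, it does so with the fixed choices $B=I$ and $R=3^n$. We show first that $2n$ is exact.

**Theorem 4.1.** For every uncoupled method and every $\epsilon\in(0,1/2]$, there is a matrix $A$ with $|A-I|<\epsilon$ such that, for $F(x)=Ax-u_1$ and $w_0=0$, none of $w_0,\dots,w_{2n-1}$ equals $x_*$.

**Proof:** Call $A$ admissible if $|A-I|<\epsilon$, $A^{ij}=0$ for $j<i-1$, and every subdiagonal entry is nonzero. For such $A$, let $v(A)$ be the unique vector with last component $1$ which is annihilated by rows $2,\dots,n$. Row $j+1$ determines $v^j$ from $v^{j+1},\dots,v^n$. The root is $x_*=v/(u_1^TAv)$.

For $y\ne0$, let $\nu(y)$ be the index of the first nonzero component of $y$. We claim that for $k=0,\dots,n-1$ there are an admissible $A$ and a vector $y\neq0$ such that:

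(i) $y$ is orthogonal to the points $w_0,\dots,w_k$ generated on $Ax-u_1$;

(ii) $\nu(y)$ is maximal among nonzero vectors satisfying (i);

(iii) $y^Tv(A)\ne0$.

For $k=0$, take any admissible $A$ and $y=u_n$. Suppose the claim holds for some $k<n-1$. Since $w_0=0$, there is a nonzero vector orthogonal to $w_0,\dots,w_{k+1}$. Choose such a vector $\bar y$ with $\bar\nu=\nu(\bar y)$ maximal. By (ii), $\bar\nu\le\nu(y)$.

If $\bar\nu=\nu(y)$, then $\bar y$ is a multiple of $y$, since otherwise a combination of the two would contradict (ii). In this case $A$ and $\bar y$ satisfy the claim for $k+1$.

If $\bar\nu<\nu(y)$, set $\bar A=A+su_{\bar\nu+1}y^T$. For small $s$ this matrix is admissible and has the same subdiagonal as $A$. By (i), the values of $F$ at $w_0,\dots,w_k$ are unchanged, and so are the points $w_0,\dots,w_{k+1}$. The components of $v$ with index greater than $\bar\nu$ are unchanged. Component $\bar\nu$ changes by $-s\,y^Tv(A)/A^{\bar\nu+1,\bar\nu}$. Hence

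$$\bar y^Tv(\bar A)=\bar y^Tv(A)-s\,\frac{\bar y^{\bar\nu}\;y^Tv(A)}{A^{\bar\nu+1,\bar\nu}}.$$

By (iii), this is nonzero for a suitable small $s$. The claim is proved.

Now take $A$, $y$ and $v=v(A)$ for $k=n-1$, and consider $A_s=A+su_1y^T$ for small $s$. By (i), the points $w_0,\dots,w_n$ do not depend on $s$.

We show by induction on $k$ that $w_k^i$ does not depend on $s$ if $k\le n-1+i$. This is known for $k\le n$. If $n<k\le n-1+i$, then $i\ge2$. So $f_i$ does not depend on $s$, and it involves only components with index at least $i-1$. By the induction hypothesis, those components of $w_0,\dots,w_{k-1}$ do not depend on $s$. By (1.3), neither does $w_k^i$.

In particular, the numbers $w_0^n,\dots,w_{2n-1}^n$ do not depend on $s$. But the last component of the root is $1/(u_1^TAv+s\,y^Tv)$, which takes infinitely many values by (iii). For some small $s$ it differs from all $2n$ of these numbers. ∎

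The cycle (2.2) commutes with translations of $x$ and with a common positive scaling of $x$ and $F$. For any cycle with these two properties and any affine $F$, the ratio $|x_+-x_*|/|x-x_*|$ is constant on rays from $x_*$. Such a cycle can satisfy an estimate of order greater than one only if it solves affine systems exactly. Thus no shorter uncoupled cycle with these invariances satisfies Theorem 2.3(a).

The next theorem limits the order of convergence without any invariance assumption. Its proof uses a resisting oracle in the sense of Nemirovski and Yudin [13].

**Theorem 4.2.** For every uncoupled method, every $p\in(0,1]$ and every $\epsilon\in(0,1]$, there is a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$ with the following properties. For all $x$ and $y$,

$$|F'(x)|\le2,\qquad |F'(x)^{-1}|\le2n,\qquad |F'(x)-F'(y)|\le|x-y|^p.$$

The unique root satisfies $|x_*|\le\epsilon$. For $w_0=0$ there is a $\theta\in(0,1)$ such that

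$$|w_j-x_*|\ge\theta^{(1+p)^{j/n}},\qquad j=0,1,\dots.$$

**Proof:** We take $f_1(x)=x^1-g(x^n)$ and $f_i(x)=x^i-x^{i-1}$ for $i\ge2$. The stated bounds on $F'$ hold if $|g'|\le1/2$ and $g'$ has Hölder constant at most $1$. Every component of the root then equals the unique fixed point $t_*$ of $g$.

Write $\xi_j=w_j^n$. By (1.3) and induction on $j$, the number $w_j^i$ is determined by the values $g(\xi_l)$ with $l\le j-i$. Call $\xi_{kn},\dots,\xi_{kn+n-1}$ block $k$. Then block $k$ is determined by the values of $g$ on the earlier blocks.

Fix a smooth function $\psi$ with support in $(-1,1)$ which equals $1$ on $[-1/2,1/2]$. Fix also a small $a\in(0,1/2]$. We construct functions $g_k$ and nested intervals $I_k=(t_k-\delta_k,t_k+\delta_k)$ such that $g_k\equiv t_k$ on $I_k$, and $I_k$ contains no point of the blocks before block $k$. Start with $g_0=0$, $t_0=0$ and $\delta_0=\epsilon$.

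Given $g_k$, compute block $k$ from its values on the earlier blocks. Divide $(t_k,t_k+a\delta_k^{1+p})$ into $n+1$ equal open intervals. Let $I_{k+1}$ be one which contains no point of block $k$, and set

$$g_{k+1}(t)=g_k(t)+(t_{k+1}-t_k)\,\psi\big((t-t_k)/\delta_k\big).$$

Since $I_{k+1}$ lies in the middle half of $I_k$, the required properties persist. The values on the blocks before block $k$ are unchanged.

The derivative of the $k$th added term is bounded by $Ca\delta_k^p$ and has Hölder constant at most $Ca$, where $C$ depends only on $\psi$. At any point, at most one of these derivatives is nonzero. So $g_k$ converges in $C^1$ to a function $g$ with $|g'|\le Ca$, and $g'$ has Hölder constant at most $2Ca$. We choose $a$ so that $Ca\le1/2$.

The method applied to this $F$ generates the blocks just constructed. The limit $t_*$ of $t_k$ lies in the closed middle half of every $I_k$, and $g(t_*)=\lim g_k(t_*)=t_*$. Every point of block $k$ therefore has distance at least $\delta_{k+1}/2$ from $t_*$.

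With $b=a/(2n+2)$ we have $\delta_{k+1}=b\delta_k^{1+p}$, and so

$$\delta_k=b^{-1/p}(b^{1/p}\epsilon)^{(1+p)^k}.$$

Since $b^{-1/p}\ge2$, the theorem follows with $\theta=(b^{1/p}\epsilon)^{1+p}$. ∎

On problems with given bounds as in Theorem 4.2, the best R-order per evaluation that an uncoupled method can guarantee thus lies between $(1+p)^{1/(2n)}$ and $(1+p)^{1/n}$. We do not know its exact value. For comparison, a difference Jacobian followed by $n$ chord steps gives order $(1+np)^{1/(2n)}$ (see Brent [2] for $p=1$). For large $n$, coupling therefore does improve the order, although it is not needed for superlinear convergence.

## 5. A globally convergent uncoupled method.

An uncoupled method cannot test whether $|F|$ has decreased. It can, however, follow a continuation path on a schedule fixed in advance. This leads to one scalar rule, the same for every unknown and every dimension, which needs no information about the problem.

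**The continuation iteration.** Set $m_k=\lceil\sqrt{\log(k+1)}\,\rceil$. Given $x_1$, carry out the following stage for $k=1,2,\dots$.

1. Set $y_0=x_k$.
2. For $l=1,\dots,k$, obtain $y_l$ from $y_{l-1}$ by one cycle (2.2), with $B=I$, $m=R=m_k$ and $N=2m_k$, applied to
$$F_l(x)=F(x)-(1-l/k)F(x_k).$$
3. For each $i$, let $x_{k+1}^i$ be the point of $[-m_k,m_k]$ nearest to $y_k^i$.

The first evaluation in stage $k$ supplies $f_i(x_k)$, so the method is uncoupled.

**Theorem 5.1.** Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Suppose that, for some $\Lambda\ge1$, $\gamma>0$ and $p\in(0,1]$, and for all $x$ and $y$,

$$|F'(x)|\le\Lambda,\qquad |F'(x)^{-1}|\le\Lambda,\qquad |F'(x)-F'(y)|\le\gamma|x-y|^p.$$

Then, from every starting point, the continuation iteration converges R-superlinearly to the unique root of $F$.

**Proof:** By Hadamard's theorem [14, Theorem 5.3.10], a continuously differentiable map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $\mathbb R^n$. Here its inverse has Lipschitz constant $\Lambda$.

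Consider stage $k$. Set $\epsilon_k=|x_k-x_*|$ and $h=\Lambda^2\epsilon_k/k$, and let $\xi_l$ be the root of $F_l$ for $0\le l\le k$. Then

$$\xi_0=x_k,\qquad \xi_k=x_*,\qquad |\xi_l-\xi_{l-1}|\le h,\qquad |\xi_l-x_*|\le\Lambda^2\epsilon_k.$$

Each $F_l$ satisfies (1.2) at $\xi_l$ with $\delta=\infty$. We may take $L=\Lambda+2$ in Theorem 2.2, and (2.5) gives $R_*\le(\Lambda L)^n$. Let $k$ be so large that

$$m_k\ge\max\{n,\ (\Lambda L)^n,\ |x_*|\}.$$

With $q=q_*$, the right side of (2.4) is then $C_k\epsilon^{1+p}$, where

$$C_k=4m_k^3\gamma L^{4m_k}=k^{o(1)}.$$

Step 3 ensures that $\epsilon_k\le m_{k-1}+|x_*|$, whatever happened in the earlier stages. Hence $h\le k^{-1+o(1)}$, and $4C_kh^p\le1$ for all large $k$.

For such $k$, suppose that $|y_{l-1}-\xi_{l-1}|\le h$, as is true for $l=1$. Then $|y_{l-1}-\xi_l|\le2h$, condition (2.3) holds, and

$$|y_l-\xi_l|\le C_k(2h)^{1+p}\le4C_kh^{1+p}\le h.$$

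By induction this holds for all $l\le k$. Step 3 does not increase the error, since $|x_*|\le m_k$. Also $4C_k(\Lambda^2/k)^{1+p}\le1$ for large $k$. Therefore

$$\epsilon_{k+1}\le\min\{h,\ \epsilon_k^{1+p}\}$$

for all large $k$. The first bound shows that $\epsilon_k\to0$. The second then gives $\epsilon_k\le2^{-(1+p)^{k-k_0}}$ for some $k_0$ and all $k\ge k_0$.

For large $k$, every point evaluated in stage $k$ is within

$$2hL^{2m_k}+\Lambda^2\epsilon_k\le2\Lambda^2\epsilon_k$$

of $x_*$. The first $k$ stages use $O(k^3)$ evaluations. Hence $|w_j-x_*|^{1/j}\to0$. ∎

The schedule in this theorem was chosen to make the proof short, and we do not propose it for computation. It shows that no monotonicity, symmetry or diagonal dominance is needed for unknowns which see only their own equations to find the root.
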